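# Federated Matrix Factorization Beyond the Frobenius Loss: The Communication Cost of Gradient Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the squared Frobenius loss, one short upload per client describes the whole subproblem in the shared factor of a federated matrix factorization. Wang and Chang built their FedMGS algorithm on this fact and noted that it ties the algorithm to that loss. We determine what the same subproblem costs under the β-divergence, for every real β and every number $S$ of rounds, against arbitrary protocols. Up to factors polynomial in the rank and the bit length, accuracy $\epsilon$ costs $\epsilon^{-\alpha+o(1)}$ bits per row. The exponent is $\alpha=0$ for integers $\beta\ge2$, $\alpha=2$ for the other $\beta>2$, and $\alpha=1/S$ for $1\le\beta<2$. For $0<\beta<1$ it is infinite with one round and $\max\{2,1/\beta\}$ with more. For $\beta\le0$, which includes the Itakura–Saito loss, it is always infinite: nearly one bit per data sample is needed, even at logarithmic rank.

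## I. Introduction

Non-negative matrix factorization (MF) approximates data $X\in\mathbb R_+^{M\times N}$ by a product $WH$, where $W\in\mathbb R_+^{M\times K}$ and $H\in\mathbb R_+^{K\times N}$. The fit is commonly measured entrywise by the β-divergence [2],

$$d_\beta(x,t)=\int_x^t y^{\beta-2}(y-x)\,dy\ \in[0,\infty].\tag{1}$$

The values $\beta=2,1,0$ give half the squared error, the Kullback–Leibler loss and the Itakura–Saito loss.

In federated MF, client $p$ holds a block of columns $X_p$ and its coefficients $H_p$, while $W$ is shared. In the FedMGS algorithm of Wang and Chang [1], the client uploads $H_pH_p^\top$ and $X_pH_p^\top$. For $\beta=2$, these matrices determine the gradient at every $W$. The server can therefore solve the $W$-subproblem to any accuracy, however ill-conditioned it is. The closing remark of [1, Section IV] observes that FedMGS needs this structure, and suggests model averaging for the β-divergence instead.

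We ask how far the design of FedMGS can be extended. Could a different upload serve the same purpose for other β? If not, how much do further rounds help?

### A. Related Works

The closest earlier result concerns subspace sketches. Li, Wang and Woodruff [3] showed that a summary from which $\|Ax\|_p^p$ can be estimated within a factor $1\pm\epsilon$ needs nearly $\epsilon^{-2}$ bits, unless $p$ is a positive even integer. See [4] for a recent continuation. That bound concerns one message, estimation of values, and inner products of both signs. Here the inner products are non-negative, only a minimizer is required, and the clients may interact.

Communication bounds for general convex problems and for regression appear in [5], [6]. Assadi, Karpov and Zhang [7] gave trade-offs between rounds and bits for linear programming. On the algorithmic side, polynomial approximate sufficient statistics were proposed in [8]. Jambulapati et al. [9] combined iterative refinement with sparsification of Bregman remainders, under symmetry and growth conditions that exclude $\beta\le1$.

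To the best of our knowledge, no earlier work determines the cost of the $W$-subproblem for any β outside $\{2,3,\dots\}$.

### B. Contributions

1. We prove lower bounds for every β outside $\{2,3,\dots\}$. When the loss is non-convex, we obtain bounds that no amount of interaction overcomes. For $\beta<1/2$, they exceed the $\epsilon^{-2}$ rate of ordinary sampling.
2. We give protocols that attain every finite exponent. This completes the classification and shows that a FedMGS-type upload exists exactly when the loss is a polynomial in $W$.

Several ingredients are borrowed. Storing random data along orthogonal directions is used in [3], and isolating the top-degree coefficient of a nonlinear function is used in [10]. Lemma 2 is a standard pointer-chasing argument [11], [12]. The protocols use sensitivity sampling [13], sampled Bregman remainders [9] and barycentric spanners [14].

**Synopsis:** Section II states the model and the classification. Sections III and IV give the lower and upper bounds, and Section V concludes.

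**Notation:** We write $\psi(t)=d_\beta(1,t)$. The positive constants $c,C$ depend only on β and may change between lines. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on other fixed parameters. The notation $\tilde O(\cdot)$ hides a polynomial in $K$, $\log(1/\epsilon)$ and the bit length $L$.

## II. Problem Formulation and Main Result

### A. Communication Model

The columns of $(X,H)$ are divided among $P$ clients, and the $W$-subproblem is

$$F^\star=\inf_{W\ge0}F(W),\qquad F(W)=\sum_{i,j}d_\beta\big([X]_{ij},[WH]_{ij}\big).\tag{2}$$

We assume that $H$ has no zero column, and that $X>0$ if $\beta\le0$. An instance has *bit length* $L$ if $M,N\le2^L$ and all entries are ratios of integers at most $2^L$.

A protocol has $S$ rounds. In each round, every client sends $B$ bits. They may depend arbitrarily on its own columns, on public randomness, and on all messages of earlier rounds. Computation and the downlink are free. The protocol is *$\epsilon$-accurate*, where $0<\epsilon\le1/2$, if on every instance the server's output satisfies

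$$F(\hat W)-F^\star\le\epsilon\,(F^\star+Z),\qquad Z=\sum_{i,j}[X]_{ij}^\beta,\tag{3}$$

with probability at least $3/4$. The term $Z$ is the natural scale of the data; it equals $\|X\|_F^2$ for $\beta=2$.

An upload that determines $\nabla F$ everywhere determines $F$ up to a constant. Hence any analogue of the FedMGS upload gives a one-round protocol.

### B. The Classification

Let $\alpha(\beta,S)$ be the infimum of those $a\ge0$ for which $\epsilon$-accurate $S$-round protocols exist, for all $P,M,K,L,\epsilon$, with

$$B\le M\cdot\mathrm{poly}(K,L)\cdot\epsilon^{-a}.$$

**Theorem 1.** *The exponent $\alpha(\beta,S)$ is as follows.*

| Loss | $S=1$ | $S\ge2$ |
|---|---|---|
| $\beta\in\{2,3,4,\dots\}$ | $0$ | $0$ |
| $\beta>2$, not an integer | $2$ | $2$ |
| $1\le\beta<2$ | $1$ | $1/S$ |
| $0<\beta<1$ | $\infty$ | $\max\{2,1/\beta\}$ |
| $\beta\le0$ | $\infty$ | $\infty$ |

**Proof:** Theorems 2 and 3 give the lower bounds, and Theorem 4 gives the upper bounds. ∎

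## III. Communication Lower Bounds

Two clients and one row suffice. Then $W$ is a vector $w$, and a column consists of a datum $x$ and a linear form $t=\langle w,h\rangle$ with $h\ge0$. Columns may carry dyadic weights, since these can be realized by repetition and (3) is unaffected by a common factor.

### A. Storing a Table in the Loss

**Blocks:** Fix integers $D,r$ and put $n=D^r$. A *block* is an array of variables $u=(u_{g,a})\in\mathbb R_+^{r\times D}$. Its *group* $g$ has *mass* $m_g=\sum_a u_{g,a}$. The block is *admissible* if all masses lie in $[1/2,2]$.

For $q\in[D]^r$, let $u[q]$ be the block that puts the whole mass $m_g$ on the entry $(g,q_g)$. Define the linear form

$$\mathrm{dist}(u,q)=\sum_g\sum_{a\ne q_g}u_{g,a}=\tfrac12\|u-u[q]\|_1 .$$

The *label* of $u$ lists the position of a largest entry in each group. An admissible block with $\mathrm{dist}(u,q)<1/4$ has label $q$.

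**Tables:** Let $D$ be a power of $4$, let $E$ be a $D\times D$ Hadamard matrix, and put $Q=2^r\sqrt n$. For $i,q\in[D]^r$ and $T:[D]^r\to\mathbb R$, write

$$E_{iq}=\prod_gE_{i_gq_g},\qquad \hat T(i)=\sum_qE_{iq}T(q).$$

Call $T$ *flat* if $\max_i|\hat T(i)|\le Q/2$. Given a flat $T$ and a sign ω, create one column for each $i\in[D]^r$ and $\sigma\in\{\pm1\}^r$, with

$$x_{i,\sigma}=1+\omega\,\sigma_1\cdots\sigma_r\frac{\hat T(i)}Q,\qquad t_{i,\sigma}(u)=\frac1r\sum_{g,a}\Big(1+\frac{\sigma_gE_{i_ga}}2\Big)u_{g,a}.$$

Let $G_T(u,y)$ be the average of $d_\beta(x_{i,\sigma},t_{i,\sigma}(u)+y)$ over $(i,\sigma)$. For admissible $u$ and $y\in[0,1]$, both arguments of the loss lie in $[1/4,4]$. Therefore

$$|G_T(u,y)-G_T(u[q],y)|\le C\,\mathrm{dist}(u,q)/r.\tag{4}$$

**Lemma 1.** *Let $\beta\notin\{2,3,\dots\}$. For admissible $u$ and $y\in[0,1]$,*

$$G_T(u[q],y)=c_T+\Psi(y)-T(q)\,\Gamma(y)/Q.\tag{5}$$

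*Here $c_T$ does not depend on $u,q,y$. The functions Ψ and Γ depend on the masses but not on $T$ or $q$. They satisfy $|\Psi''|\le C$ and $|\Gamma|,|\Gamma'|\ge\gamma:=C^{-r}$, and the signs of Γ and $\Gamma'$ are ω times signs that depend only on $\beta,r$.*

**Proof:** Put $\chi(t)=\int_1^ty^{\beta-2}dy$. By (1),

$$d_\beta(x,t)=d_\beta(x,1)+\psi(t)-(x-1)\chi(t).$$

Substitute $\sigma_g\mapsto\sigma_gE_{i_gq_g}$. Then $t_{i,\sigma}(u[q])$ becomes $z(\sigma)=\frac1r\sum_gm_g(1+\sigma_g/2)$, and $\sigma_1\cdots\sigma_r$ is multiplied by $E_{iq}$. By orthogonality, the average of $E_{iq}\hat T(i)$ over $i$ is $T(q)$. This gives (5), with $\Psi(y)=\mathbb E_\sigma\psi(z(\sigma)+y)$ and

$$\Gamma(y)=\omega\,\mathbb E_\sigma\big[\sigma_1\cdots\sigma_r\,\chi(z(\sigma)+y)\big]=\omega\prod_g\frac{m_g}{2r}\cdot\mathbb E_\xi\,\chi^{(r)}(z(\xi)+y).$$

Here ξ is uniform on $[-1,1]^r$, and we applied the fundamental theorem of calculus in each coordinate. Now

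$$\chi^{(k)}(t)=(\beta-2)(\beta-3)\cdots(\beta-k)\,t^{\beta-1-k},$$

and $|\beta-j|\ge cj$ for all integers $j\ge2$. Thus $\chi^{(k)}$ has constant sign and modulus at least $c^kk!$ on $[1/4,4]$. Take $k=r$ and $k=r+1$, and use $r!\ge(r/e)^r$. ∎

### B. Analysis of Arbitrary Protocols

**Theorem 2.** *Let $P=2$, $M=1$, $\beta\notin\{2,3,\dots\}$ and $\eta>0$. For all small $\epsilon$, there are $K,L=O(\log(1/\epsilon))$ for which the following hold.*

*(a) For fixed $S$, every $\epsilon$-accurate $S$-round protocol has $B\ge\epsilon^{-1/S+\eta}$.*

*(b) If $\beta\notin[1,2]$, every $\epsilon$-accurate protocol has $SB\ge\epsilon^{-2+\eta}$, however large $S$ is.*

**Proof:** See Appendix A.

In these instances, all data and all near-optimal fitted values lie in a fixed compact subinterval of $(0,\infty)$. The hardness thus comes from a region where the loss is analytic. For $\beta<1$, the pole of the loss at $t=0$ causes a second obstruction, because a single light column can rule out a candidate solution.

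**Theorem 3.** *Let $P=2$, $M=1$ and $K=2r$, with $r$ large. Every $\epsilon$-accurate protocol for instances with $L=O(r)$ and $N\le2^r\mathrm{poly}(r)$ has $SB=\Omega(2^r)$ in each of the following cases.*

*(a) $\beta<1/2$ and $\epsilon\le r^{-5}\,2^{-r\max\{\beta,0\}}$, with $S$ arbitrary.*

*(b) $0<\beta<1$ and $S=1$, with $\epsilon\le1/2$ arbitrary.*

**Proof:** See Appendix B.

For the Itakura–Saito loss, rank $O(\log N)$ and accuracy $1/\mathrm{polylog}\,N$ therefore already require $N/\mathrm{polylog}\,N$ bits.

## IV. Protocols Attaining the Bounds

### A. Sampled Gradient Sharing

Problem (2) separates over rows, and the tolerance (3) is additive over rows. Consider one row, with objective

$$f(w)=\sum_j\ell_j(\langle w,h_j\rangle),\qquad \ell_j=d_\beta(x_j,\cdot).$$

Split term $j$ into an affine function of $w$ and a remainder $\phi_j$. Choose probabilities $p_j$ that sum to one within each client. A *sampling round* on a compact set $\mathcal C$, with tolerance τ, proceeds as follows.

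1. Each client draws ν of its columns independently according to $p_j$.
2. It sends the sum of all its affine parts, and the sampled remainders with weights $1/(\nu p_j)$.
3. The server adds the messages to obtain $\hat f$, and keeps $\mathcal C'=\{w\in\mathcal C:\hat f(w)\le\min_{\mathcal C}\hat f+\tau\}$.

After the last round, the server outputs a minimizer of $\hat f$ on $\mathcal C$.

### B. Communication Analysis

**Theorem 4.** *There are $\epsilon$-accurate protocols with*

*(a) one round and $B=\tilde O(M)$, if $\beta\in\{2,3,\dots\}$;*

*(b) one round and $B=\tilde O(M\epsilon^{-2})$, if $\beta>2$;*

*(c) any fixed number $S$ of rounds and $B=\tilde O(M\epsilon^{-1/S})$, if $1\le\beta<2$;*

*(d) two rounds and $B=\tilde O(M\epsilon^{-\max\{2,1/\beta\}})$, if $0<\beta<1$.*

**Proof:** See Appendix C.

**Remark 1.** In (d), the first round serves only to announce the $K$ row norms of $H$. By Theorem 3(b), omitting this round makes the cost exponential in $K$.

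## V. Conclusion

We have determined the communication exponent of the shared-factor update for every β-divergence. The one-shot upload of FedMGS extends to the integers $\beta\ge2$ and to no other β. Further rounds progressively reduce the cost for the convex losses. For the non-convex losses, rounds after the second do not change the exponent.

The results concern the subproblem with $H$ fixed, and they do not bound the cost of finding a stationary point of the full factorization. The protocols transmit sampled columns and use unrestricted computation. Private and efficient versions, and the optimal dependence on $K$ and $M$, remain open.

## Appendix A: Proof of Theorem 2

We use three known results, the first two for public randomness and error $1/3$.

- *Disjointness* [15]: deciding whether two subsets of an $n$-element set intersect requires $\Omega(n)$ bits.
- *Index* [16]: a single message about a subset, from which the receiver can decide membership of an element that the sender does not know, requires $\Omega(n)$ bits.
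- *Hoeffding's inequality* [17]: a sum of at most $n$ terms, each confined to an interval of length $b$, deviates from its mean by $s$ with probability at most $2e^{-2s^2/(nb^2)}$. The terms may be independent or sampled without replacement.

Fix $D$ and let $r$ be large. Columns that depend on neither input go to client 2.

**Pins:** In both constructions below, the columns have total weight $\mathrm{poly}(r)$, data in $[c,C]$, and loss at most $C$ at admissible points. For each group, add a *pin*: a column with $x=1$ and $t=m_g$. Pins vanish at unit masses, and $\psi\ge c$ outside $[1/2,2]$. A weight of $\mathrm{poly}(r)$ per pin therefore ensures that

$$F\ge F^\star+1\ \text{ at all inadmissible points},\qquad F^\star+Z\le\mathrm{poly}(r).\tag{6}$$

Pins cancel whenever we compare points with equal masses.

**Pointer chasing:** Draw $q_0\in[D]^r$ and maps $\pi_1,\dots,\pi_S:[D]^r\to[D]^r$ uniformly and independently. Put $q_l=\pi_l(q_{l-1})$. Client 1 holds the odd maps, and client 2 holds $q_0$ and the even maps.

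**Lemma 2.** *An $S$-round protocol outputs $q_S$ with probability at most $1/n+S\zeta$, where $\zeta=\sqrt{S(2B+\log_2n)/n}$.*

**Proof:** Fix the public randomness. Let $\mathcal F_l$ consist of the messages of the first $l$ rounds and $q_0,\dots,q_{l-1}$. Each of these items is a function of one client's input and earlier items. Hence the two inputs remain independent given $\mathcal F_l$.

Let $v_l$ be the expected total variation distance between the law of $q_l$ given $\mathcal F_l$ and the uniform law. Then $v_0=0$.

Let $a$ be the round-$l$ message of the owner of $\pi_l$. Let $v(q)\in[0,1]$ be the distance from uniform of $\pi_l(q)$ given $(\mathcal F_{l-1},a)$. The values $\pi_l(q)$ are independent, so their mutual informations with $(\mathcal F_{l-1},a)$ sum to at most $S(2B+\log_2n)$ bits. Pinsker's and Jensen's inequalities give $\mathbb E\,\frac1n\sum_qv(q)\le\zeta$.

Given $\mathcal F_{l-1}$, the other client's message and $q_{l-1}$ are jointly independent of $(\pi_l,a)$. Hence

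$$v_l=\mathbb E\,v(q_{l-1})\le\zeta+v_{l-1}.$$

The output is determined by $\mathcal F_S$, so it equals $q_S$ with probability at most $1/n+v_S$. ∎

**Derivation of (a):** Define the tables $T_{l,g,a}(q)=\mathbf 1[\pi_l(q)_g=a]-1/D$. By Hoeffding's inequality, each $|\hat T_{l,g,a}(i)|$ exceeds $Q/2$ with probability at most $2e^{-4^r/8}$. So all tables are flat with probability $1-o(1)$. A client replaces any other table by zero, and we count this as a failure.

Choose ω so that $\Gamma'>0$. For blocks $u,v$ and a small $\delta>0$, put

$$f_l(u,v)=\sum_{g,a}G_{T_{l,g,a}}(u,\delta v_{g,a}).$$

Let $u,v$ be admissible and let $q'=\pi_l(q)$. We evaluate $f_l(u[q],v)-f_l(u[q],v[q'])$ by (5).

Since $\Gamma'\ge\gamma$, the Γ-terms of group $g$ contribute at least

$$\frac{\gamma\delta}Q\Big[\Big(1-\frac1D\Big)\sum_{a\ne q'_g}v_{g,a}+\frac1D\sum_{a\ne q'_g}v_{g,a}\Big].$$

Their total is at least $\gamma\delta\,\mathrm{dist}(v,q')/Q$.

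In the Ψ-terms, the linear part $\Psi'(0)y$ cancels because $v$ and $v[q']$ have equal masses. The rest of Ψ is $C\delta$-Lipschitz on $[0,2\delta]$, so these terms contribute at least $-C\delta^2\mathrm{dist}(v,q')$.

Take δ to be the largest power of two below $c\gamma/Q$, with $c$ small. Then

$$f_l(u[q],v)-f_l(u[q],v[q'])\ge\mu\,\mathrm{dist}(v,q'),\qquad\mu=\frac{\gamma\delta}{2Q}\ge(CD)^{-r}.\tag{7}$$

By (4), replacing $u$ by $u[q]$ changes $f_l$ by at most $\kappa\,\mathrm{dist}(u,q)$, where $\kappa=CD$.

To encode $q_0$, put $f_0(u)=\sum_gd_\beta(5,\,m_g+u_{g,(q_0)_g})$. The function $d_\beta(5,\cdot)$ has slope at most $-c$ on $[1/2,4]$. So an integer $\lambda=O(D)$ gives

$$\lambda\big(f_0(u)-f_0(u[q_0])\big)\ge\kappa\,\mathrm{dist}(u,q_0).$$

Let ρ be the largest power of two below $\mu/\kappa$. On the variables $w=(u^0,\dots,u^S)$, take

$$F(w)=\lambda f_0(u^0)+\sum_{l=1}^S\rho^{\,l-1}f_l(u^{l-1},u^l)+\text{pins}.$$

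Each client can build its columns from its own input, and $K,L=O(r)$.

For admissible $w$, put $e_l=\mathrm{dist}(u^l,q_l)$. Comparing $w$ with $(u^0[q_0],\dots,u^S[q_S])$ gives

$$F(w)-F^\star\ge\kappa e_0+\sum_{l=1}^S\rho^{\,l-1}(\mu e_l-\kappa e_{l-1})\ge\rho^{\,S-1}\mu\,e_S .$$

Suppose that $\epsilon\le(CD)^{-rS}$, with $C$ large. By (6), an accurate output is admissible and has $e_S<1/4$, so it reveals $q_S$. Lemma 2 then gives $B=\Omega(n)$.

For the largest such $r$, we have $n\ge\epsilon^{-\log D/(S\log(CD))}/D$. Choosing $D$ large in terms of β and η proves (a).

**Derivation of (b):** The clients hold sets $\mathcal A_1,\mathcal A_2\subseteq[D]^r$ and apply a common public random permutation to them. By Hoeffding's inequality, the tables $T_p=\mathbf 1_{\mathcal A_p}-|\mathcal A_p|/n$ are flat with probability $1-o(1)$. Choose ω so that $\Gamma>0$.

We have

$$\partial_t^2d_\beta(x,t)=t^{\beta-3}\big((\beta-1)t+(2-\beta)x\big).\tag{8}$$

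Choose a rational $x_0>0$, small if $\beta<1$ and large if $\beta>2$. Then $\varphi=d_\beta(x_0,\cdot)$ satisfies $\varphi''\le-c$ on $[1/2,4]$. Put $f_0(u)=\sum_{g,a}\varphi(m_g+u_{g,a})$. The value $f_0(u[q])$ does not depend on $q$.

For $m\in[1/2,2]$ and $0\le y\le m$, strong concavity gives

$$\varphi(m+y)\ge(1-y/m)\varphi(m)+(y/m)\varphi(2m)+c\,y(m-y).$$

Let $u$ be admissible with label $q$. Summing this inequality, and using $m_g-u_{g,a}\ge m_g-u_{g,q_g}$, gives $f_0(u)\ge f_0(u[q])+c\,\mathrm{dist}(u,q)$. Take

$$F(u)=\lambda f_0(u)+G_{T_1}(u,0)+G_{T_2}(u,0)+\text{pins},$$

with λ a large constant integer. By (4), $F(u)\ge F(u[q])$.

If $q^\star\in\mathcal A_1\cap\mathcal A_2$ and $q\notin\mathcal A_1\cap\mathcal A_2$, then (5) gives $F(u[q])-F(u[q^\star])\ge\gamma/Q$. Hence, for $\epsilon\le(C\sqrt D)^{-r}$, the label of an accurate output lies in the intersection whenever that is non-empty. The clients check the label with two more bits and so decide Disjointness. Thus $SB=\Omega(n)$.

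Take the largest such $r$. Since $\log D/\log(C\sqrt D)\to2$ as $D\to\infty$, this proves (b). ∎

## Appendix B: Proof of Theorem 3

Use one block with $D=2$, so that $n=2^r$. A client with a set $\mathcal A\subseteq[2]^r$ creates a *veto* for each $q'\notin\mathcal A$. This is a column of weight $1/n$ with $x=1$ and $t=\mathrm{dist}(u,q')$.

Let $R_q(u)$ be the total loss of all vetoes with $q'\ne q$. If $u$ is admissible with label $q$, their fitted values lie in $[1/4,2r]$. Since $\beta<1$, we have $|\psi'|\le C$ on that interval. Thus

$$0\le R_q(u)\le Cr,\qquad|R_q(u)-R_q(u[q])|\le C\,\mathrm{dist}(u,q).\tag{9}$$

For $0<\beta<1$, we also use

$$\psi(t)\ge t^{\beta-1}-C\quad(t>0),\qquad\psi(t)\le Ct^{\beta-1}\quad(0<t\le1).\tag{10}$$

In part (a), both clients create vetoes. As in Appendix A, it suffices to assume that some $q^\star\in\mathcal A_1\cap\mathcal A_2$ exists, and to show that the label of an accurate output lies in the intersection.

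**Part (a) for $0<\beta<1/2$:** Apply a public random permutation to the sets. For fixed masses, each client's share of $R_q(u[q])$ is a sum sampled without replacement from $n$ numbers in $[0,Cr/n]$. The multiset of these numbers does not depend on $q$, so neither does the mean. A deviation of $r^3/\sqrt n$ has probability at most $2e^{-cr^4}$.

Take a union bound over $q$ and over a grid of masses of mesh $1/n$, which has $e^{O(r^2)}$ points. Moving to the nearest grid point changes $R_q(u[q])$ by $O(r/n)$. With probability $1-o(1)$, therefore,

$$|R_q(u[q])-R_{q'}(u[q'])|=O(r^3/\sqrt n)\tag{11}$$

for all $q,q'$ and all admissible $u$.

For each $(g,a)$, add a column of weight $r^2$ with $x=0$ and $t=u_{g,a}$. Its loss is $r^2u_{g,a}^\beta/\beta$. Add pins of weight $O(r^3)$, so that (6) holds with $F^\star+Z=O(r^4)$.

Let $u$ be admissible with label $q\notin\mathcal A_1\cap\mathcal A_2$, and put $e=\mathrm{dist}(u,q)\le r$. For $y\le m/2$, concavity gives

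$$y^\beta+(m-y)^\beta-m^\beta\ge(2-2^\beta)y^\beta.$$

By this and the subadditivity of $y^\beta$, the columns with $x=0$ cost at least $cr^2e^\beta$ more at $u$ than at $u[q^\star]$. There is a veto at $q$ and none at $q^\star$. So (9)–(11) give

$$F(u)-F(u[q^\star])\ge cr^2e^\beta-Ce+\frac{e^{\beta-1}}n-O\Big(\frac{r^3}{\sqrt n}\Big).$$

Since $e\le re^\beta$, the first two terms total at least $e^\beta$ for large $r$. Considering $e\ge1/n$ and $e<1/n$ separately gives $e^\beta+e^{\beta-1}/n\ge n^{-\beta}$. As $\beta<1/2$, the excess is at least $n^{-\beta}/2$. This is more than $\epsilon(F^\star+Z)$.

**Part (a) for $\beta\le0$:** For a group $(u_1,u_2)$ of mass $m$, put

$$\varphi(u_1,u_2)=\lambda\psi(m)+\psi(m+n^3u_1)+\psi(m+n^3u_2).$$

Then $\varphi(1,0)=\psi(1+n^3)=O(r)$. Choose an integer $\lambda=O(r)$ so that $\varphi\ge\varphi(1,0)+1$ whenever $m\notin[1/2,2]$.

If $m\in[1/2,2]$ and $\min\{u_1,u_2\}>n^{-2}$, then

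$$\varphi(u_1,u_2)-\varphi(1,0)\ge\psi(n)+\psi(n^3/4)-\psi(1+n^3)\ge\psi(n)-2(n^3/4)^\beta\ge c .$$

The middle step uses $0\le\psi'(t)\le t^{\beta-1}$ for $t\ge1$. The last step holds for large $n$, because $\psi(n)\to\infty$ if $\beta=0$ and $n^{3\beta}\to0$ if $\beta<0$.

Call a group *sharp* if $m\in[1/2,2]$ and $\min\{u_1,u_2\}\le n^{-2}$. We have shown that φ attains its minimum $\varphi^\star$ at a sharp group, and that every group which is not sharp has $\varphi\ge\varphi^\star+c$.

Let $F$ be $r^2\sum_g\varphi(u_{g,1},u_{g,2})$ plus the vetoes. Place a minimizer of φ in every group, oriented to have label $q^\star$. By (9),

$$F^\star\le r^3\varphi^\star+Cr,\qquad F^\star+Z=O(r^4).$$

If some group of $u$ is not sharp, then $F(u)\ge r^3\varphi^\star+cr^2$. Suppose instead that all groups are sharp and the label is vetoed. Since $\psi(t)\ge c/t$ for $t\le1/2$, that veto costs at least $\psi(rn^{-2})/n\ge cn/r$. In both cases $F(u)\ge F^\star+1$, so $u$ is not accurate.

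**Part (b):** Client 1 holds a set $\mathcal A$ and creates its vetoes. Client 2 holds $q\in[2]^r$. Let Λ be the least power of two with $\xi:=\Lambda^{1-\beta}/n\ge n$. Client 2 creates one column of weight $1$, with $x=0$ and fitted value $z=\Lambda\,\mathrm{dist}(u,q)$. Its loss is $z^\beta/\beta$. Since $Z\le1$, an accurate output has $F\le2F^\star+1$.

Let $u^q$ have entries $1$ at the positions $(g,q_g)$ and $0$ elsewhere.

- If $q\in\mathcal A$, then $F(u^q)\le Cr$. The output therefore has $z\le\mathrm{poly}(r)$.
- If $q\notin\mathcal A$, raise one zero entry of $u^q$ to $\xi/\Lambda\le1$. By (9) and (10), $F^\star\le C\xi^\beta$. At the output, the veto at $q$ costs at least $\xi z^{\beta-1}-C$. Hence $z\ge c\xi\ge cn$.

Given the message of client 1, client 2 can simulate the server, compute $z$, and decide Index. Thus $B=\Omega(n)$. ∎

## Appendix C: Proof of Theorem 4

We treat one row, and now write $Z=\sum_jx_j^\beta$, $t_j=\langle w,h_j\rangle$ and $b_k=\sum_jh_{kj}^\beta$. Discard coordinates with $b_k=0$. Assume $Z>0$, since otherwise $w=0$ is optimal. As $\beta>0$, the function $f$ is coercive and has a minimizer $w^\star$. It suffices to reach error $O(\epsilon)(f(w^\star)+Z)$ with failure probability at most $2^{-L}/4$.

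In the first round, the clients also send their shares of $Z$ and $b_k$, rounded to powers of two. This yields $\tilde Z\in[Z,2Z]$ and $\tilde b_k\in[b_k/2,b_k]$.

Let $p^0$ be, within each client, the uniform mixture of the distributions proportional to $x_j^\beta,h_{1j}^\beta,\dots,h_{Kj}^\beta$, omitting any that vanish. It is computable without communication, and

$$x_j^\beta/Z+\sum_kh_{kj}^\beta/b_k\le(K+1)\,p_j^0.\tag{12}$$

In every sampling round below, $\mathcal C\subseteq[2^{-\tilde O(1)},2^{\tilde O(1)}]^K$. The coefficients of the affine parts, $1/\tau$, and the parameter $V$ of the next lemma are all at most $2^{\tilde O(1)}$.

**Lemma 3.** *Let $w^\circ$ minimize $f$ on $\mathcal C$, and put $\Delta(w)=f(w)-f(w^\circ)+\tau$. Suppose that $V\ge1$ and numbers $c_j$ satisfy, for all $w\in\mathcal C$,*

$$|\phi_j(w)-c_j|\le Vp_j\Delta(w),\qquad\sum_j(\phi_j(w)-c_j)^2/p_j\le V\Delta(w)^2.\tag{13}$$

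*Then a sampling round with $\tilde O(V)$ bits per client gives $w^\circ\in\mathcal C'$ and $f\le f(w^\circ)+2\tau$ on $\mathcal C'$, except with probability $2^{-L}/(4S)$.*

**Proof:** Mix each client's distribution equally with the uniform one. This at most doubles $V$ and makes $\hat f$, like $f$, $2^{\tilde O(1)}$-Lipschitz on $\mathcal C$.

Up to a random constant $c_0$ that does not depend on $w$, the difference $\hat f(w)-f(w)$ is a sum of independent centered terms. Each is $O(V\Delta(w)/\nu)$ in modulus, and the total variance is $O(V\Delta(w)^2/\nu)$. By Bernstein's inequality, the sum exceeds $\Delta(w)/8$ in modulus with probability at most $2e^{-c\nu/V}$.

Take $\nu=\tilde O(V)$ and a union bound over a net of $\mathcal C$ with $2^{\tilde O(1)}$ points. Round the weights and affine coefficients to $\tilde O(1)$ bits, keeping the weights non-negative. We obtain $|\hat f-f-c_0|\le\Delta/4$ on all of $\mathcal C$. With $e=f-f(w^\circ)$, this reads

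$$\tfrac34e-\tfrac14\tau\le\hat f-c_0-f(w^\circ)\le\tfrac54e+\tfrac14\tau .$$

The minimum of the middle expression lies in $[-\tau/4,\tau/4]$, and both claims follow. ∎

**The initial set for $\beta\ge1$:** Optimality along the ray through $w^\star$ gives $\sum_jt_j^\beta=\sum_jx_jt_j^{\beta-1}$ at $w^\star$. By Hölder's inequality, $\sum_jt_j^\beta\le Z$ there. Hence $w^\star\le\bar w$, where $\bar w_k=(\tilde Z/\tilde b_k)^{1/\beta}$.

Put $s_j^0=x_j^\beta+\langle\bar w,h_j\rangle^\beta$. Then $s_j^0$ is at most $\tilde O(Z)$ times the left side of (12), so

$$s_j^0\le\tilde O(Z)\,p_j^0,\qquad\sum_js_j^0=\tilde O(Z).\tag{14}$$

Since $\ell_j'(t)\le t^{\beta-1}$, we have $f(w^\star+\theta\bar w)-f(w^\star)\le\tilde O(\theta Z)$ for $\theta\le1$. Choose $\theta=\epsilon/\tilde O(1)$ so that this is at most $\epsilon Z$. It suffices to minimize over $\mathcal C_0=\prod_k[\theta\bar w_k,2\bar w_k]$.

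**Derivation of (a):** Each client's loss is a polynomial of degree β in $w$. The client sends its $O(K^\beta)$ coefficients with $\tilde O(1)$ bits each. This determines $f$ within $\epsilon Z$ on $\mathcal C_0$.

**Derivation of (b):** Take $\phi_j=\ell_j$, $c_j=0$, $p=p^0$ and $\tau=\epsilon\tilde Z$. For $\beta>1$, we have $0\le\ell_j\le Cs_j^0$ on $\mathcal C_0$. So (14) gives (13) with $V=\tilde O(\epsilon^{-2})$.

**Derivation of (c):** By (8), $\ell_j''$ is non-negative and non-increasing, while $t^2\ell_j''(t)$ is non-decreasing. For $a\le t\le b$, therefore,

$$\sqrt{\ell_j''(t)}\le\min\Big\{\sqrt{\ell_j''(a)},\ \frac bt\sqrt{\ell_j''(b)}\Big\}.$$

Put $R=1+\ln(2/\theta)$. If $a\le b$ are values of $t_j$ on $\mathcal C_0$, then $b\ln(b/a)\le R(b-a)$. Integration gives

$$\int_a^b\sqrt{\ell_j''}\le R(b-a)\sqrt{\ell_j''(b)},\qquad\int_a^b\ell_j''\le R(b-a)\sqrt{\ell_j''(a)\,\ell_j''(b)}.\tag{15}$$

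Moreover, the Bregman divergence of $\ell_j$ between $a$ and $b$, in either order, is at least $\ell_j''(b)(b-a)^2/2$.

Let $w^\circ$ minimize $f$ on $\mathcal C_0$. Let $D_j(w)$ be the Bregman divergence of term $j$ with base point $w^\circ$. First-order optimality gives $\sum_jD_j(w)\le f(w)-f(w^\circ)$.

Put $\tau_l=\epsilon^{l/S}\tilde Z$. Round $l$ works on $\mathcal C_{l-1}$ with tolerance $\tau_l$ and produces $\mathcal C_l$. These sets are convex because $\hat f$ is convex, and every client can compute them. Regard $\phi_j$ as a function of $t_j$. In each round, we will find scores $s_j$ such that, on $\mathcal C_{l-1}$,

$$(\phi_j')^2\le\tilde O(s_j)\,\ell_j'',\qquad|\phi_j(w)-\phi_j(w^\circ)|\le\tilde O(s_j),\qquad s_j\le\tilde O(\tau_{l-1})\,p_j.\tag{16}$$

The first condition and (15) give $(\phi_j(w)-\phi_j(w^\circ))^2\le\tilde O(s_j)D_j(w)$. Hence (13) holds with $c_j=\phi_j(w^\circ)$ and $V=\tilde O(\tau_{l-1}/\tau_l)=\tilde O(\epsilon^{-1/S})$. By Lemma 3, $w^\circ\in\mathcal C_l$ and $f\le f(w^\circ)+2\tau_l$ on $\mathcal C_l$. It remains to verify (16).

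*Round 1.* Use $p^0$ and $s_j^0$, so that the third condition is (14).

If $\beta=1$, take $\phi_j=-x_j\ln t$. Then $(\phi_j')^2=x_j\ell_j''$, and $\phi_j$ varies by at most $Rx_j$.

If $1<\beta<2$, take $\phi_j=\ell_j$, which lies in $[0,Cs_j^0]$. By (8), $\ell_j''\ge ct^{\beta-3}(t+x_j)$. Hence $(\ell_j')^2/\ell_j''\le Ct^{\beta-1}(t+x_j)\le Cs_j^0$.

*Round $l\ge2$.* Let $z$ be the centroid of $\mathcal C_{l-1}$ in its affine hull, and put $z_j=\langle z,h_j\rangle$. Let $\phi_j$ be $\ell_j$ minus its tangent at $z_j$, and set

$$s_j=\ell_j''(z_j)\max_{w\in\mathcal C_{l-1}}\langle w-z,h_j\rangle^2 .$$

Each client samples proportionally to $s_j$. The second inequality of (15) gives $(\phi_j')^2\le R^2s_j\ell_j''$, and the first then gives $0\le\phi_j\le R^2s_j$. For the third condition, it suffices to prove $\sum_js_j=\tilde O(\tau_{l-1})$.

By the classical centroid inequality [18], $w'=z-(w-z)/K$ belongs to $\mathcal C_{l-1}$ whenever $w$ does. Convexity gives

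$$\sum_j\phi_j(w)=f(w)-f(z)+K\langle\nabla f(z),w'-z\rangle\le2(K+1)\tau_{l-1}.$$

Also, $\langle w',h_j\rangle\ge0$ gives $t_j\le(K+1)z_j$. Since $t^2\ell_j''(t)$ is non-decreasing,

$$\phi_j(w)\ge\frac{\ell_j''(z_j)\langle w-z,h_j\rangle^2}{2(K+1)^2}.$$

Choose $\dim\mathcal C_{l-1}$ points $w^k\in\mathcal C_{l-1}$ that maximize the volume spanned by the vectors $w^k-z$. By Cramer's rule, every $w-z$ is a combination of these vectors with coefficients in $[-1,1]$. Therefore

$$s_j\le2K(K+1)^2\sum_k\phi_j(w^k).$$

Summing over $j$ completes the proof of (c).

**Derivation of (d):** Put

$$U_j=\frac{t_j^\beta}\beta,\qquad J_j=\frac{x_jt_j^{\beta-1}}{1-\beta},\qquad\phi_j=U_j+J_j,\qquad c_j=0.$$

Let $U$, $J$ and $g$ be the sums of $U_j$, $J_j$ and $\phi_j$. Then $g=f+Z/(\beta(1-\beta))$, so an error of $O(\epsilon g^\star)$ suffices, where $g^\star=g(w^\star)$.

After the first round, everyone knows $v_k=\tilde b_k^{-1/\beta}$. In this part, associate with each $w$ the vector $\bar w=(\max_kw_k/v_k)\,v\ge w$. The subadditivity of $t^\beta$ and the bound $w_k^\beta b_k\le\beta U(w)$ give

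$$U(\bar w)\le2K\,U(w),\qquad U_j(w)\le U(w)\sum_kh_{kj}^\beta/b_k.\tag{17}$$

Define θ by $2K(2\theta)^\beta=\epsilon$, and let $\mathcal C=\{w\in[\Theta^{-1},\Theta]^K:w\ge\theta\bar w\}$.

Both $U(w^\star)$ and $J(w^\star)$ are at most $g(\mathbf 1)\le2^{O(L)}$. Hence $2^{-O(L)}\le\|w^\star\|_\infty\le2^{O(L)}$, and for some $\Theta=2^{\tilde O(1)}$ the set $\mathcal C$ contains $w^\star+2\theta\overline{w^\star}$. By (17), this point has $g\le(1+\epsilon)g^\star$. With $\tau=\epsilon g^\star$, it follows that on $\mathcal C$

$$g(w)-g^\star\le\Delta(w),\qquad\epsilon g(w)\le2\Delta(w).\tag{18}$$

The server need not know τ, because it only minimizes $\hat f$.

In the second round, each client samples from the equal mixture of $p^0$ and the distribution proportional to $x_j\langle v,h_j\rangle^{\beta-1}$. We verify (13) with $V=\tilde O(\epsilon^{-a})$, where $a=\max\{2,1/\beta\}$, for $U_j$ and $J_j$ separately. Fix $w\in\mathcal C$.

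By (12) and (17), $U_j\le\tilde O(g)\,p_j$. Hence $\sum_jU_j^2/p_j=\tilde O(g^2)$, which suffices by (18).

For $J_j$, put $Y_j=(\langle\bar w,h_j\rangle/t_j)^{1-\beta}$. Then $1\le Y_j\le y_0:=\theta^{\beta-1}=\tilde O(\epsilon^{1-a})$. The choice of $p$ and the bound $J(\bar w)\le g(w)$ give

$$J_j(w)=Y_jJ_j(\bar w)\le2p_jY_j\,g(w).\tag{19}$$

Together with (18), this is the first condition of (13).

For the second condition, let $y\ge1$ and $\lambda=y^{-1/(1-\beta)}$. Moving from $w$ to $w+\lambda\bar w$ increases $U$ by at most $2K\lambda^\beta g(w)$, and it increases no $J_j$. If $Y_j\ge y$, the move at least doubles $t_j$, so $J_j$ falls by at least the fraction $1-2^{\beta-1}$. The new value of $g$ is still at least $g^\star$. Therefore

$$\sum_{j:\,Y_j\ge y}J_j(w)\le C\big(\Delta(w)+Ky^{-\beta/(1-\beta)}g(w)\big).$$

On $[1,y_0]$, monotonicity gives $y^{1-\beta/(1-\beta)}\le\max\{1,y_0\theta^\beta\}=\tilde O(\epsilon^{2-a})$. Integrating the tail bound over $y\in[1,y_0]$ yields

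$$\sum_jY_jJ_j\le g+Cy_0\Delta+\tilde O(\epsilon^{2-a})\,g=\tilde O(\epsilon^{1-a})\,\Delta .$$

By (18) and (19), $\sum_jJ_j^2/p_j\le2g\sum_jY_jJ_j=\tilde O(\epsilon^{-a})\Delta^2$. Lemma 3 now gives an output with $g\le(1+3\epsilon)g^\star$. ∎
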